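# A reflection argument for balanced minority games in herd regime

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Wawrzyniak and Wiślicki that the minority game in the herd regime has bounded utilities and finitely many states. We assume at least two strategies per agent, zero initial utilities, an odd sign-preserving payoff and a balanced population. Equal fractions are balanced, and so are uniformly drawn ones with probability tending to one as the population grows. Finiteness also requires commensurable payoff values, as for the steplike and linear payoffs. The proof reverses one entry in every strategy and needs no enumeration of utility levels. For the steplike payoff and memory $m$ it gives the bound $2^m$, which holds with high probability for $N\gg 8^m$ random agents. For the linear payoff and equal fractions, a separate short argument gives at least $(2^m)!\,2^{2^m-m-1}$ attractors in the state space.

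*Keywords:* Minority game, herd regime, Markov process, de Bruijn graph

## 1. Introduction

A population that learns from shared information tends to destroy the regularities it has just learned. The minority game (MG), derived from the problem of Ref. [1] and formulated in Ref. [2], is among the simplest models of this feedback. The effect is strongest in the *herd regime*, where agents are numerous and their memory is short. Simulations show that the winning decision then tends to reverse between successive appearances of the same history [3].

The *replica analysis* [4] and the *generating functional* method [5] address averages in the limit where the number of histories grows with the population. They are not designed to bound the utilities along every run of a finite game.

The *crowd-anticrowd theory* [6] follows the ranking of strategies instead. In that setting Jefferies *et al.* [7] resolved the utilities into contributions of separate histories. They argued, as an approximation, that the demand has the sign of the contribution of the current history, and they identified Eulerian circuits of the de Bruijn graph as attractors. We use their decomposition and prove their sign rule exactly for balanced populations.

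The *mesoscopic approach* of Wawrzyniak and Wiślicki [8, 9] groups agents with identical strategies into fractions. Its central result is that the herd regime is a Markov process with finitely many states, the utilities for the steplike payoff being confined to $[-2^m,2^m]$. The argument counts the strategies on each utility level at a moment when the bound is attained. It also takes each intermediate level to be evenly split between the two actions, which is exact only for $m=1$. For the linear payoff, Ref. [9] uses rankings of strategies as states and arrives at $2^{2^m}/2^m$ attractors.

The closest rigorous proof known to us is due to Acosta *et al.* [10] (see also Ref. [11]). It concerns the steplike payoff, two strategies per agent, and a population containing each unordered pair of strategies once. Using the symmetry of that population, they count strategies by level and by action. They then evaluate the numbers of decided and undecided agents as binomial sums, and compare them within an induction. We keep their aim of finding a majority that no tie-breaking can overturn, but we obtain it without these counts.

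Our proof compares each fraction with its mirror image, in which the response to the current history is reversed. At least one of the two must play the action favoured by the past payoffs of that history, and sometimes both must. This bounds the utilities for any number $S\ge2$ of strategies and any odd sign-preserving payoff, provided the population is balanced and the utilities start from zero. The number of states is then finite whenever the payoff values are commensurable.

Sections 2, 3 and 4.1 fix the notation, and the whole proof is in section 4.2. Section 4.3 gives the transition rule for the steplike payoff and a sufficient size for a random population. Section 4.4 treats the linear payoff with equal fractions. There the number of attractors given in Ref. [9] turns out to be a valid lower bound, but not the exact value for $m\ge2$.

## 2. The Formal Definition of the Minority Game

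The *history* $\mu(t)\in\{-1,+1\}^m$, with $m\ge1$, lists the last $m$ minority actions. It has $P=2^m$ possible values. A *strategy* $\beta$ assigns an action $\beta(\mu)=\pm1$ to each history, and we regard it as a vector of $P$ signs. Each of $N$ agents holds a fixed list of $S\ge2$ strategies, with repetitions allowed.

Every strategy has a utility $U_\beta(t)$. At time $t$ each agent plays $\beta(\mu(t))$, where $\beta$ is a strategy of highest utility on its list. Ties are broken uniformly and independently. The *aggregate demand* $A(t)$ is the sum of all actions, and the minority action is $a^*(t)=-\operatorname{sgn}A(t)$. If $A(t)=0$, a fair coin chooses $a^*(t)$. The next history is formed by appending $a^*(t)$ and dropping the oldest entry. The utilities evolve according to

$$U_\beta(t+1)=U_\beta(t)-\beta(\mu(t))\,g[A(t)],\qquad U_\beta(0)=0. \tag{1}$$

The payoff function $g$ is odd and *sign-preserving*, i.e. $g(x)>0$ for $x>0$. We write

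$$\gamma=\max\{g(1),\dots,g(N)\}.$$

The standard choices are the steplike payoff $\operatorname{sgn}(x)$ and the linear payoffs $x$ and $x/N$. For the steplike payoff we let the coin settle the payoff as well, reading $\operatorname{sgn}0$ as $-a^*(t)$. Theorems 1 and 2 hold equally with $\operatorname{sgn}0=0$.

## 3. Macroscopic observables

Our basic observable is the payoff accumulated at history $\mu$,

$$w_\mu(t)=-\sum_{\tau<t:\ \mu(\tau)=\mu}g[A(\tau)].$$

In terms of the vector $w$, Eq. (1) reads

$$U_\beta=\sum_\nu w_\nu\,\beta(\nu), \tag{2}$$

and a step of the game at history $\mu$ changes a single component:

$$w_\mu\longrightarrow w_\mu-g(A). \tag{3}$$

The *predictabilities* $H_a$ and $H_A$ of Ref. [9] are the averages over $\mu$ of $\langle a^*|\mu\rangle^2$ and $\langle A|\mu\rangle^2$. Here $\langle X|\mu\rangle$ is the limit of $T^{-1}\sum X(t)$, the sum running over times $t<T$ with $\mu(t)=\mu$. For $g(x)=\operatorname{sgn}(x)$ the sum of $a^*$ equals $w_\mu(T)$, and for $g(x)=x$ the sum of $A$ equals $-w_\mu(T)$. A bound on $w$ therefore gives $H_a=0$ in the first case and $H_A=0$ in the second.

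## 4. The mesoscopic perspective

### 4.1. Definitions

#### 4.1.1. The concept of the state

The state is the pair $(\mu,w)$. By Eq. (2) it carries the same information as the history together with all utilities. For a given population it determines the distribution of $A$, and hence that of the next state. The game is thus a Markov process, and the question is whether it visits finitely many states.

#### 4.1.2. Fractions and balance

As in Ref. [9], a *fraction* is the set of agents holding a given ordered list of strategies. There are $G=2^{PS}$ fractions, some possibly empty. We call the population *balanced* if every collection of more than $G/2$ fractions contains more than $N/2$ agents.

Equal-size fractions are clearly balanced. Suppose instead that all strategies are drawn independently and uniformly. Each of the finitely many collections in question then has an expected share of agents above $1/2$. By the law of large numbers, the population is balanced with probability tending to one as $N\to\infty$ at fixed $m$ and $S$.

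### 4.2. Finiteness of the number of states

**Theorem 1.** *Let the population be balanced, with $S\ge2$, zero initial utilities and an odd sign-preserving payoff. Then at all times, however ties are broken,*

$$\operatorname{sgn}A=\operatorname{sgn}w_\mu\quad\text{if } w_\mu\ne0, \tag{4}$$

*where $\mu$ is the current history, and*

$$|w_\nu|\le\gamma,\qquad |U_\beta|\le 2^m\gamma\qquad\text{for all }\nu,\ \beta. \tag{5}$$

*If $g(1),\dots,g(N)$ are integer multiples of some $h>0$, the game has at most $P(2\gamma/h+1)^P$ states. In particular, the steplike payoff gives $|U_\beta|\le2^m$ and at most $P\,3^P$ states, and the linear payoffs give at most $P(2N+1)^P$ states.*

*Proof.* Let $w_\mu>0$; the other case is symmetric. Put $R(\beta)=\sum_{\nu\ne\mu}w_\nu\beta(\nu)$. For a given fraction, let $M_\pm$ be the largest value of $R$ among its strategies with $\beta(\mu)=\pm1$, or $-\infty$ if it has none. Its best utilities for the two actions are $M_++w_\mu$ and $M_--w_\mu$. Hence all its members play $+1$ if $M_+\ge M_-$.

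Reverse the entry $\beta(\mu)$ in every strategy. This *reflection* permutes the fractions and exchanges $M_+$ with $M_-$. So there are as many fractions with $M_+>M_-$ as with $M_+<M_-$. Some fraction has $M_+=M_-$, for instance one holding only a strategy and its reflection. Thus more than half of the fractions have $M_+\ge M_-$. By balance they contain more than half of the agents, which proves (4).

By (3) and (4), a step either moves $w_\mu$ from zero by at most $\gamma$, or moves it in the direction of zero by at most $\gamma$. Neither move can leave $[-\gamma,\gamma]$. Together with Eq. (2) this proves (5). Under the last hypothesis each $w_\nu$ is a multiple of $h$, so it takes at most $2\gamma/h+1$ values. ∎

The reflection also permutes unordered pairs of strategies, so the same proof applies to the population of Ref. [10]. The binomial expression that concludes the calculation there (their Eq. (14)) is the number of agents with $M_+=M_-$. Only its positivity is needed, and one agent suffices to show that.

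### 4.3. The payoff $g(x)=\operatorname{sgn}(x)$

#### 4.3.1. The Markov process representation

By Theorem 1, every $w_\nu$ lies in $\{-1,0,1\}$, and the transitions are of two kinds.

- If $w_\mu=\pm1$, the transition is deterministic: $a^*=-w_\mu$, and $w_\mu$ returns to $0$.
- If $w_\mu=0$, the new value of $w_\mu$ is $a^*$, whose distribution depends on the sizes of the fractions.

*The case of equal-size fractions*

When $w_\mu=0$, the reflection preserves all utilities and reverses all actions. The two successors therefore have probability $1/2$ each, and the transition matrix is known for every $m$ and $S$.

The bound $2^m$ is attained. With positive probability the first $P$ histories are all different, since the graph of section 4.4.1 has a Hamiltonian cycle. After these steps every $w_\nu$ is $\pm1$, and the strategy $\beta=w$ has utility $P$.

The preferred levels of demand also follow by symmetry. Suppose that $w$ has $k\ge1$ nonzero components. Let $\Lambda_k$ be the expected maximum of $S$ independent sums of $k$ fair signs, and let $\bar A_\nu$ be the expected demand at history $\nu$. Summing Eq. (2) over the strategies chosen by the agents gives $\sum_\nu w_\nu\bar A_\nu=N\Lambda_k$. The population is invariant under permutations and sign changes of the $P$ entries, so the $k$ nonzero terms are equal. Hence

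$$\mathbb E[A]=w_\mu\,N\Lambda_k/k .$$

*Example 1: $m=1$, $S=2$.* Starting from $w=0$, the two rules generate the twelve states listed in Ref. [9]. Since $\Lambda_1=1/2$ and $\Lambda_2=3/4$, the levels of demand are $0$, $\pm N/2$ and $\pm3N/8$.

#### 4.3.2. The case of unequal-size fractions

For the steplike payoff, balance is needed only for a few collections of fractions. This makes the herd condition $NS\gg2^P$ of Ref. [9] quantitative.

**Theorem 2.** *Let $g(x)=\operatorname{sgn}(x)$, $S\ge2$ and $U(0)=0$, and let the strategies be drawn independently and uniformly. Put*

$$\delta=\max\Big\{\frac1{2P},\ 1-2(1-2^{-P})^S\Big\}.$$

*The conclusions of Theorem 1 hold for all runs of the game, except on a set of draws of probability at most*

$$P\,3^P(1-\delta^2)^{N/2}\ \le\ P\,3^P e^{-N/(8P^2)}. \tag{6}$$

*Proof.* By induction on time, the proof of Theorem 1 needs (4) only in states with $w\in\{-1,0,1\}^P$. There are at most $P3^P$ such states. Fix one with $w_\mu=1$; the case $w_\mu=-1$ is symmetric. We first show that a random agent has $M_+=M_-$ with probability at least $\delta$.

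Equality holds if the agent owns both a fixed maximizer of $R$ and its reflection. This gives the second term in $\delta$.

For the first term, note that $R$ takes at most $P$ values. Generate the agent's $S$ values of $R$ by applying the quantile function of $R$ to independent uniform variables on $[0,1]$. Condition on the third largest of these variables, taken to be $0$ if $S=2$. The two largest, listed in the order of their indices, are then independent and identically distributed. Their values of $R$ coincide with probability at least $1/P$, by the Cauchy–Schwarz inequality. Independently, the corresponding entries at $\mu$ differ with probability $1/2$. When both events occur, $M_+=M_-$.

By the reflection, each agent independently has $M_+\ge M_-$ with probability $p\ge(1+\delta)/2$. The probability that at most $N/2$ agents do so is at most

$$2^N[p(1-p)]^{N/2}\le(1-\delta^2)^{N/2}.$$

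Summing over the states gives (6). ∎

The bound (6) tends to zero as $N/P^3\to\infty$, uniformly in $m$ and $S$. Since $P^3\le4\cdot2^P$, this covers $NS/2^P\to\infty$ at fixed $S$. The same limit at fixed $m$ is covered too, because $\delta\to1$ as $S\to\infty$.

### 4.4. The payoff $g(x)=x$

Theorem 1 already gives finiteness for this payoff. The coarser states of Ref. [9], made of a history and a ranking of strategies, are functions of $(\mu,w)$. We use them to tell attractors apart.

Throughout this subsection the fractions are of equal size. As in the example worked out in Ref. [9], an *attractor* is a cycle in a finite set of states which the game never leaves and on which all transitions are deterministic.

#### 4.4.1. De Bruijn representation

The de Bruijn graph has the histories as nodes, with an edge from each history to each of its two possible successors. It is strongly connected, and two edges enter every node. Up to cyclic shifts it has $2^P/(2P)$ Eulerian circuits, i.e. closed paths using each of the $2P$ edges once [12].

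Suppose that all components of $w$ are nonzero and that the game obeys

$$a^*=-\operatorname{sgn}w_\mu,\qquad w_\mu\longrightarrow-w_\mu. \tag{7}$$

This rule acts on the $P2^P$ choices of a history and of the signs of $w$. Departures from each node alternate between its two edges, so it is the *Eulerian walker* of Priezzhev *et al.* [13]. We recall why its cycles correspond one-to-one to the Eulerian circuits.

Given a circuit and a position on it, exactly one choice of signs makes the next departure from every node agree with the circuit. The walk then follows the circuit and returns to the same state after $2P$ steps.

Conversely, let $(e_t)_{t\in\mathbb Z}$ be the periodic sequence of edges of a cycle. Let $L$ be the smallest gap between two uses of one edge, say $e_t=e_{t+L}$. By alternation, the initial node of this edge is also left at some time $s$ with $t<s<t+L$. The edges $e_{t-1}$, $e_{s-1}$ and $e_{t+L-1}$ all enter that node, so two of them coincide. Minimality of $L$ forces $e_{t-1}=e_{t+L-1}$. Continuing backwards and using periodicity, we see that the walk repeats a closed path of $L$ distinct edges. This path contains both edges leaving any node it visits, so it contains all edges.

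#### 4.4.2. The number of attractors

**Theorem 3.** *Let $g(x)=x$ and $S\ge2$, with equal-size fractions. Allow any real vector $w$ as the initial condition. Then the state space contains at least $P!\,2^P/(2P)$ attractors. Each has period $2^{m+1}$ and follows an Eulerian circuit. No two of them share a pair consisting of a history and a ranking.*

*Proof.* We use an extremal choice of the kind familiar from Bang's solution of the plank problem [14]. Select one strategy $\alpha_n$ from the list of each agent $n$ so that $V=\sum_n\alpha_n$ has the largest possible Euclidean length. If agent $n$ also holds $\beta\ne\alpha_n$, then $\|V+\beta-\alpha_n\|^2\le\|V\|^2$, and so

$$2\,V\cdot(\beta-\alpha_n)\le-\|\beta-\alpha_n\|^2<0 .$$

At $w=V/2$, therefore, $\alpha_n$ is the only best strategy of agent $n$. The demand is $A=V_\mu=2w_\mu$, and Eq. (3) reverses the sign of $w_\mu$.

Any two different strategies make up the entire holding of some agent, so their utilities at $V/2$ differ. It follows that the numbers $|V_\nu|$ are nonzero and distinct. Otherwise, reversing one or two entries of a suitable strategy would preserve its utility.

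The population is invariant under permutations and sign changes of the entries. All $2^PP!$ images of $V$ are thus longest vectors too. For each of the $P!$ arrangements of the absolute values, the game obeys (7) forever and has $2^P/(2P)$ cycles.

Finally, the ranking determines which image of $V/2$ is the current $w$. The best strategy gives the signs. Reversing its entry at $\nu$ costs $2|w_\nu|$, which gives the order of the absolute values. ∎

A sufficiently small vector added to $w$ changes none of these rankings, hence no demand, and is carried along unchanged. Each cycle of rankings is therefore followed from an open set of vectors $w$.

*Example 2: attractors reached from zero utilities, $S=2$*

Choose an initial history $\mu_0$ and an Eulerian circuit, started at $\mu_0$. We show that, with positive probability, the game with $U(0)=0$ follows this circuit forever and has its demand peaks at $\mu_0$.

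Number the histories $1,\dots,P$ in order of first appearance on the circuit. Suppose that $|w_j|=N2^{-j-1}$ for $j\le r$ and $w_j=0$ for $j>r$. This holds initially with $r=0$. Each nonzero $|w_j|$ exceeds the sum of the later ones, so an agent compares its two strategies by their first difference among histories $1,\dots,r$.

Let the current history be $j\le r+1$. Agents whose strategies differ before $j$, or agree at $j$, cancel their reflections in the demand. The remaining $N2^{-j}$ agents have strategies that first differ at $j$.

- If $j\le r$, they all play $\operatorname{sgn}w_j$. Then $A=2w_j$, and the step is given by (7).
- If $j=r+1$, they toss coins. Their number is divisible by four, since $4^P$ divides $N$. Both values $A=\pm N2^{-j-1}$ thus have positive probability. Take the one that continues the circuit. The supposition then holds with $r+1$, and the next departure from $j$ uses the other edge.

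After $P$ such random steps the game is on a cycle of (7). Its largest demand is $|A|=N/2$, which occurs exactly at the visits to $\mu_0$, i.e. with frequency $2^{-m}$.

Different choices of $\mu_0$ give different rankings. Varying $\mu_0$ and the circuit, we obtain $2^{P-1}$ attractors reachable from zero utilities. Taking only the two constant histories for $\mu_0$ gives the number $2^P/P$ of Ref. [9], whose count assumes that peaks occur only there. For $m\ge2$ that count is therefore incomplete. We claim only that the additional attractors have positive probability, and they may be too rare to appear in simulations.

## 5. Conclusions

In a balanced population, one reflection shows that the majority plays the sign of the payoff accumulated at the current history. Starting from zero utilities, this bounds the utilities for every $S\ge2$ and every odd sign-preserving payoff. It makes the game a finite Markov chain for the steplike, the linear and all other payoffs with commensurable values. For incommensurable values we have proved boundedness only.

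For the linear payoff and equal fractions, a longest sum of strategies turns the game into an Eulerian walker and yields many attractors. We established their accessibility from zero utilities, and the height of the demand peaks, only for $S=2$. The exact number of attractors, their probabilities and their fate for unequal fractions are not determined here.
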